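\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\textbf{Sharp complexity bounds for the max-type nonmonotone line search in multiobjective optimization with H\"older continuous gradients}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $m$ objectives that are bounded below and have H\"older continuous gradients with exponents $\theta_i\in(0,1]$. Pinheiro and Grapiglia proved that a nonmonotone line search with summable nonmonotone terms finds an $\epsilon$-approximate Pareto critical point in $\mathcal{O}(\epsilon^{-\kappa})$ iterations, where $\kappa=1+1/\theta_{\min}$. They left open whether the terms of the max-type rule are summable, and what the complexity of that rule is. We answer both questions for memory $M$ and any fixed number $r$ of objectives allowed to violate the Armijo condition. For $M,r\geq1$, the terms of the $i$th objective are summable on every problem of the class if and only if $\theta_i=1$, and the first $\epsilon$-critical iterate appears after $\Theta(M\epsilon^{-\kappa})$ iterations in the worst case. Our main result concerns the total number of iterates that are not $\epsilon$-critical. For unconstrained problems, and for steepest descent directions under convex constraints, its worst case is $\Theta(\epsilon^{-q})$, where $q$ is determined by a finite scheduling problem. We have $q=\kappa$ exactly when $\theta_{\max}=1$ or $Mr<m$. When $\theta_{\max}<1$ and $r\geq1$, the exponent $q$ itself grows exponentially with $M$. All the lower bounds are attained by steepest descent on unconstrained problems in $\R^3$.
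\\[2mm]
{\bf Keywords:} Multiobjective optimization; Nonmonotone line searches; H\"older continuous gradients; Lower complexity bounds
\end{abstract}

\section{Introduction}

\subsection*{Motivation}

Pinheiro and Grapiglia \cite{PG} analyse a general line search method for minimizing $m$ nonconvex objectives over a convex set. At iteration $k$, the Armijo inequality of the $i$th objective is relaxed by a term $[\nu_k]_i\geq0$. In addition, following \cite{MFY}, a prescribed number of objectives must satisfy the unrelaxed inequality. Suppose that the objectives are bounded below and that $\nabla f_i$ is H\"older continuous with exponent $\theta_i$. If $\{\nu_k\}$ is summable, then the method finds an $\epsilon$-approximate Pareto critical point in $\mathcal{O}(\epsilon^{-\kappa})$ iterations, where $\kappa=1+1/\theta_{\min}$. This covers the monotone rule of \cite{DI} and the average-type rules of \cite{FS,MFY}. The same reasoning also shows that only $\mathcal{O}(\epsilon^{-\kappa})$ iterates of the entire run fail to be $\epsilon$-critical (Remark \ref{rem:summable}).

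The max-type rule of Grippo, Lampariello and Lucidi \cite{GLL} compares a trial value with the largest of the last $M+1$ values. It fits the same scheme, but the summability of its terms and its worst-case complexity are left open at the end of \cite[Section 4]{PG}. In this work we determine how far the theory extends to this rule. Let $r$ be the number of objectives that may violate the unrelaxed Armijo inequality at each iteration, so that $r=m$ is the plain max-type rule. We obtain three results.

\begin{itemize}
\item Let $M,r\geq1$. Then $\{[\nu_k]_i\}$ is summable on every problem of the class if and only if $\theta_i=1$ (Corollary \ref{cor:nu} and Theorem \ref{thm:nulow}).

\item For $r\geq1$, the first $\epsilon$-critical iterate appears after $\Theta((M+1)\epsilon^{-\kappa})$ iterations in the worst case, with constants independent of $M$ (Theorems \ref{thm:first} and \ref{thm:firstlow}).

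\item Suppose that the problem is unconstrained or that steepest descent directions are used. For every $M$, $r$ and $\theta_1,\ldots,\theta_m$, we find the exponent $q$ for which the worst-case number of iterates that are not $\epsilon$-critical is $\Theta(\epsilon^{-q})$ (Corollaries \ref{cor:count} and \ref{cor:countlow}). For $r=m$,
\begin{equation}
q=\max_{a\in\{0,\ldots,M\}}\min\left\{\frac{2}{\theta_{\min}^{\,a+1}},\ \left(1+\frac{1}{\theta_{\min}}\right)\left(\frac{2}{1+\theta_{\max}}\right)^{M-a}\right\}.
\label{eq:qplain}
\end{equation}
\end{itemize}

The third result is the main one. For instance, if all $\theta_i=1/2$ and $M=10$, the plain max-type rule has $q\approx22.5$, whereas the monotone and average-type rules have exponent $3$. This loss does not affect a run that stops at its first $\epsilon$-critical iterate. It affects the expected criticality of a uniformly sampled iterate, and any stopping test that asks for $M+1$ consecutive $\epsilon$-critical iterates. The exponent depends on two quantities that play no role in the exponent of \cite{PG}: the smoothness of the smoother objectives, and the cardinality condition. In particular, $q=\kappa$ if and only if $\theta_{\max}=1$ or $Mr<m$.

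Let us relate this to earlier work. For one objective with Lipschitz gradient, Cartis, Sampaio and Toint \cite{CST} proved an $\mathcal{O}(\epsilon^{-2})$ bound for the first $\epsilon$-critical iterate. Theorem \ref{thm:first} is a routine extension of that bound. The idea of arguing backwards from the iterates that attain the maximum is due to \cite{GLL}. Qian, Tao, Pan and Qi \cite[Proposition 3]{QTPQ} gave a quantitative version with a constant that is exponential in $M$. It requires a gap condition, which holds when the increase of the objective is at most quadratic in the step. Liu, Mordukhovich and Shen \cite{LMS} use a related condition for general decrease functions. With H\"older gradients the increase need not be quadratic, and we show that the loss then occurs in the exponent. Other multiobjective methods for H\"older gradients are studied in \cite{MIY,SC}, and oracle lower bounds for Lipschitz gradients are given in \cite{Sampaio}. Our examples follow the strategy of Cartis, Gould and Toint \cite{CGT}, in which a run is prescribed first and the objectives are then obtained by interpolation.

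\subsection*{Contents}

Section \ref{sec:aux} states the problem, recalls two extension tools and defines the exponent $q$. Section \ref{sec:upper} describes the method and proves the upper bounds. Section \ref{sec:lower} constructs the matching examples. Section \ref{sec:cases} evaluates $q$ in particular cases.

\subsection*{Notations}

We use the Euclidean norm and write $I=\{1,\ldots,m\}$. The smallest and largest of the $\theta_i$ are $\theta_{\min}$ and $\theta_{\max}$. We abbreviate
\[
\vartheta=\theta_{\min},\qquad \kappa=1+\frac1\vartheta,\qquad \mu_i=\frac{1+\theta_i}{2},\qquad \mu=\frac{1+\theta_{\max}}{2}.
\]
Note that $2\leq\kappa\leq2/\vartheta$. The letter $C$ denotes a positive constant that may change from line to line. The parameters on which it depends are specified in each section.

\section{Problem Definition and Auxiliary Results}\label{sec:aux}

Let $\Omega\subset\R^n$ be nonempty, closed and convex, and let $f_1,\ldots,f_m$ be continuously differentiable. The problem is
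\begin{equation}
\min_{x\in\Omega}\ F(x)=(f_1(x),\ldots,f_m(x))^T.
\label{eq:problem}
\end{equation}
For $x\in\Omega$, the \emph{steepest descent direction} $s(x)$ is the unique minimizer over $\Omega-x$ of
\[
\varphi_x(d)=\max_{i\in I}\nabla f_i(x)^Td+\tfrac12\|d\|^2.
\]
It vanishes exactly at the Pareto critical points \cite{DI}. As in \cite{PG}, $x$ is an $\epsilon$-approximate Pareto critical point, or \emph{$\epsilon$-critical} for short, if $\|s(x)\|\leq\epsilon$. We also use the measure
\[
\omega(x)=\sqrt{-2\varphi_x(s(x))}.
\]

\begin{lemma}\label{lem:omega}
For $x\in\Omega$ we have $\|s(x)\|\leq\omega(x)$, with equality if $\Omega=\R^n$. Moreover, $\max_i\nabla f_i(x)^Ts(x)\leq-\omega(x)^2/2$.
\end{lemma}

\begin{proof}
Put $s=s(x)$ and $g=\max_i\nabla f_i(x)^Ts$. The function $t\mapsto tg+t^2\|s\|^2/2$ is minimized over $[0,1]$ at $t=1$, so $g\leq-\|s\|^2$. If $\Omega=\R^n$, then $t=1$ minimizes it over $[0,\infty)$ and equality holds. All claims now follow from $\omega(x)^2=-2g-\|s\|^2$.
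\end{proof}

The examples use the following classical facts.

\begin{lemma}\label{lem:whitney}
Let $\emptyset\neq E\subset\R^2$ and $\theta\in(0,1]$. The following hold with $C$ depending only on $\theta$.
\begin{itemize}
\item[(a)] Let $y:E\to\R$ and $g:E\to\R^2$ be bounded by $K$ and satisfy, for $p,p'\in E$,
\[
\|g(p')-g(p)\|\leq K\|p'-p\|^\theta,\qquad |y(p')-y(p)-g(p)^T(p'-p)|\leq K\|p'-p\|^{1+\theta}.
\]
Then there is $\phi\in C^1(\R^2)$ with $\phi=y$ and $\nabla\phi=g$ on $E$, such that $|\phi|\leq CK$ and $\nabla\phi$ is $\theta$-H\"older with constant $CK$.
\item[(b)] There is $W\in C^1(\R^2)$ such that $W$ and $\nabla W$ vanish on $E$, $\nabla W$ is $\theta$-H\"older with constant $C$, and $W(p)\geq\dist(p,E)^{1+\theta}$ for all $p$.
\end{itemize}
\end{lemma}

\begin{proof}
The data extend by continuity, so we may assume that $E$ is closed. Item (a) is Whitney's extension theorem \cite[Chapter VI, Theorem 4]{Stein}.

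For (b), write $d(p)=\dist(p,E)$. By \cite[Chapter VI, Theorem 2]{Stein}, there is a function $\delta$ with $d\leq\delta\leq Cd$ that is smooth outside $E$ and satisfies $\|\nabla\delta\|\leq C$ and $\|\nabla^2\delta\|\leq C/d$ there. Let $W=\delta^{1+\theta}$. Then $\|\nabla W\|\leq Cd^\theta$ everywhere, and $\|\nabla^2W\|\leq Cd^{\theta-1}$ outside $E$. The H\"older estimate for $p,p'$ follows from the first bound if $\|p-p'\|\geq d(p)/2$, and by integrating the second bound otherwise.
\end{proof}

We now define the scheduling problem. Its meaning is as follows. After a long step, every objective lies well below its recent maximum. The method makes little progress only if every objective climbs back before that maximum is forgotten. On a step of length $\tau$, the $i$th objective can climb by about $\tau^{1+\theta_i}$, but it must stay about $\tau^2$ below its maximum. At most $r$ objectives can climb at the same time. On a logarithmic scale, these restrictions become a covering problem, which resembles pinwheel scheduling \cite{Holte}.

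\begin{definition}\label{def:schedule}
Fix $r\in\{0,\ldots,m\}$. A \emph{schedule of length $b\geq0$} is a list of pairs $(\lambda_t,S_t)$, $t=1,\ldots,b$, with $\lambda_t\geq1$, $S_t\subset I$ and $|S_t|\leq r$. It \emph{reaches} a number $\Lambda\geq1$ if
\[
(1,\Lambda]\subset\bigcup_{t:\,i\in S_t}[\mu_i\lambda_t,\lambda_t]\qquad\text{for every }i\in I.
\]
Let $G(b)$ be the supremum of the numbers reached by schedules of length $b$. For an integer $M\geq0$, define
\begin{equation}
q=\max_{a\in\{0,\ldots,M\}}\min\left\{2\vartheta^{-a-1},\ \kappa\,G(M-a)\right\}.
\label{eq:q}
\end{equation}
\end{definition}

\begin{lemma}\label{lem:schedule}
The function $G$ is nondecreasing and $1\leq G(b)\leq\mu^{-b}$. In particular, $q\geq\kappa$. Moreover, for each $\Lambda\in[1,G(b)]$ there is a schedule of length $b$ with $\lambda_0:=1\leq\lambda_1\leq\cdots\leq\lambda_b\leq\Lambda$ such that
\begin{equation}
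\mu_i\lambda_t\leq\lambda_{\pi_i(t)}\quad\text{if }i\in S_t,\qquad\text{and}\qquad\lambda_{\pi_i(b+1)}=\Lambda\quad\text{for all }i\in I.
\label{eq:chain}
\end{equation}
Here $\pi_i(t)$ is the largest $u<t$ with $i\in S_u$, and $\pi_i(t)=0$ if there is none.
\end{lemma}

\begin{proof}
Every schedule reaches $1$, and appending a pair preserves a covering. For an index with $\mu_i=\mu$, each covering interval has logarithmic length $\log(1/\mu)$. This gives $G(b)\leq\mu^{-b}$.

If a schedule reaches $\Lambda$, it still does so after each $\lambda_t$ is replaced by $\min\{\lambda_t,\Lambda\}$. There are finitely many choices of the sets $S_t$, and the covering intervals are closed. By compactness, the supremum $G(b)$ is therefore attained. Given $\Lambda\leq G(b)$, take a schedule that reaches $\Lambda$, truncate it in this way and sort it. If the first relation in (\ref{eq:chain}) failed, the interval $(\lambda_{\pi_i(t)},\mu_i\lambda_t)$ would be uncovered for the index $i$. If the second failed, the interval $(\lambda_{\pi_i(b+1)},\Lambda]$ would be uncovered.
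\end{proof}

\section{The Max-Type Method and Upper Complexity Bounds}\label{sec:upper}

The following method is Algorithm 1 of \cite{PG}, with the max-type choice of $\nu_k$ and the constant cardinality parameter $m_k=m-r$.

\begin{mdframed}
\noindent\textbf{Algorithm 1.} Max-Type Nonmonotone Line Search Method
\\[2mm]
\textbf{Step 0.} The data are $x_0\in\Omega$, integers $M\geq0$ and $0\leq r\leq m$, constants $c_1,c_2>0$, and $\beta,\rho\in(0,1)$. Start with $k:=0$.
\\[2mm]
\textbf{Step 1.} Select $d_k\in\Omega-x_k$ with
\[
\max_{i\in I}\nabla f_i(x_k)^Td_k\leq-c_1\|s(x_k)\|^2\qquad\text{and}\qquad\|d_k\|\leq c_2\|s(x_k)\|.
\]
\textbf{Step 2.} Put $R_{k,i}=\max_{0\leq t\leq\min\{k,M\}}f_i(x_{k-t})$ and $[\nu_k]_i=R_{k,i}-f_i(x_k)$. Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\ldots\}$ such that
\begin{equation}
f_i(x_k+\alpha d_k)\leq R_{k,i}+\rho\alpha\nabla f_i(x_k)^Td_k
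\label{eq:max}
\end{equation}
holds for all $i\in I$, and
\begin{equation}
f_i(x_k+\alpha d_k)\leq f_i(x_k)+\rho\alpha\nabla f_i(x_k)^Td_k
\label{eq:armijo}
\end{equation}
fails for at most $r$ indices $i$.
\\[2mm]
\textbf{Step 3.} Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.
\end{mdframed}

Step 2 terminates because (\ref{eq:armijo}) holds for all $i$ when $\alpha$ is small. If $s(x_k)=0$, the sequence is constant from then on. We use the following assumptions.
\\[2mm]
\textbf{A1} $\|\nabla f_i(x)-\nabla f_i(y)\|\leq H_i\|x-y\|^{\theta_i}$ for all $x,y\in\Omega$ and $i\in I$, where $\theta_i\in(0,1]$.
\\[2mm]
\textbf{A2} $\sum_{i\in I}\left(f_i(x_0)-\inf_\Omega f_i\right)\leq\Delta<\infty$.
\\[2mm]
\textbf{A3} Either $\Omega=\R^n$, or $d_k=s(x_k)$ for all $k$.
\\[2mm]
Assumptions A1 and A2 describe the problem class of \cite{PG}. Assumption A3 is needed only for the bounds that involve $q$. In this section, $C$ depends only on $m,M,\beta,\rho,c_1,c_2,\Delta$ and the $\theta_i,H_i$.

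If $d_k=s(x_k)$ for all $k$, we put $\omega_k=\omega(x_k)$ and take $c_1=1/2$ and $c_2=1$. Otherwise we put $\omega_k=\|s(x_k)\|$. By Lemma \ref{lem:omega}, in both cases
\begin{equation}
\|s(x_k)\|\leq\omega_k,\qquad\max_{i\in I}\nabla f_i(x_k)^Td_k\leq-c_1\omega_k^2,\qquad\|d_k\|\leq c_2\omega_k,
\label{eq:dir}
\end{equation}
and $\omega_k=\omega(x_k)$ under A3. Let
\[
e_k=\alpha_k\omega_k^2,\qquad V_k=\{i\in I:\ \text{(\ref{eq:armijo}) fails for }\alpha=\alpha_k\}.
\]

\begin{lemma}\label{lem:step}
Under A1 and A2, each sequence $\{R_{k,i}\}_{k\geq0}$ is nonincreasing, and $e_k,\omega_k\leq C$. Furthermore:
\begin{itemize}
\item[(a)] $\rho c_1e_k\leq R_{k,i}-f_i(x_{k+1})$ for all $i$;
\item[(b)] $f_i(x_{k+1})-f_i(x_k)\leq Ce_k^{\mu_i}$ for all $i$, and $f_i(x_{k+1})\leq f_i(x_k)$ for $i\notin V_k$;
\item[(c)] $\omega_k^\kappa\leq Ce_k$;
\item[(d)] if A3 holds, then $e_{k+1}\leq\omega_{k+1}^2\leq Ce_k^\vartheta$.
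\end{itemize}
The constants in this lemma do not depend on $M$.
\end{lemma}

\begin{proof}
Item (a) follows from (\ref{eq:max}) and (\ref{eq:dir}). It implies $R_{k+1,i}\leq R_{k,i}$ and $e_k\leq\Delta/(\rho c_1)$. By A1,
\begin{equation}
f_i(y)\leq f_i(x)+\nabla f_i(x)^T(y-x)+H_i\|y-x\|^{1+\theta_i},\qquad x,y\in\Omega.
\label{eq:taylor}
\end{equation}
The step $h=x_{k+1}-x_k$ satisfies $\nabla f_i(x_k)^Th\leq0$ and $\|h\|^2\leq c_2^2e_k$. This gives (b).

If $\alpha_k=1$, then $\omega_k^2=e_k\leq C$, and (c) follows from $\kappa\geq2$. If $\alpha_k<1$, then (\ref{eq:armijo}) fails at $\alpha=\alpha_k/\beta$ for some $i$. By (\ref{eq:dir}) and (\ref{eq:taylor}),
\[
(1-\rho)c_1\alpha\omega_k^2<H_i(c_2\alpha\omega_k)^{1+\theta_i}.
\]
Since $\alpha_k\omega_k\leq\sqrt{e_k}\leq C$, we get $\omega_k\leq C(\alpha_k\omega_k)^\vartheta$. Hence $\omega_k^{1/\vartheta}\leq C\alpha_k\omega_k$, which is (c). In particular, $\omega_k\leq C$.

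For (d), put $s'=s(x_{k+1})$ and $\zeta=\|h\|+\max_iH_i\|h\|^{\theta_i}$. Since $h+s'\in\Omega-x_k$ and $\nabla f_i(x_k)^Th\leq0$ for all $i$,
\[
-\tfrac12\omega_k^2\leq\varphi_{x_k}(h+s')\leq-\tfrac12\omega_{k+1}^2+\zeta\|s'\|+\tfrac12\|h\|^2.
\]
Using $\zeta\|s'\|\leq\zeta^2+\omega_{k+1}^2/4$, we obtain $\omega_{k+1}^2\leq2\omega_k^2+6\zeta^2$. Finally, $\zeta^2\leq Ce_k^\vartheta$, and $\omega_k^2\leq Ce_k^{2/\kappa}\leq Ce_k^\vartheta$ by (c).
\end{proof}

\begin{remark}\label{rem:summable}
Suppose that $R_{k,i}$ in (\ref{eq:max}) is replaced by $f_i(x_k)+[\nu_k]_i$, for any nonnegative summable sequence $\{\nu_k\}$. Summing (a) gives $\sum_ke_k<\infty$, and the proof of (c) then gives $\sum_k\|s(x_k)\|^\kappa<\infty$. For such rules, only $\mathcal{O}(\epsilon^{-\kappa})$ iterates fail to be $\epsilon$-critical.
\end{remark}

The first $\epsilon$-critical iterate can be located without any summability.

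\begin{theorem}\label{thm:first}
Let A1 and A2 hold and let $\epsilon\in(0,1)$. If none of $x_0,\ldots,x_{T-1}$ is $\epsilon$-critical, then $T\leq C(M+1)\epsilon^{-\kappa}$, with $C$ independent of $M$.
\end{theorem}

\begin{proof}
Let $k+M<T$. By Lemma \ref{lem:step}(a) and (c), each of the values $f_1(x_{k+1}),\ldots,f_1(x_{k+M+1})$ is at most $R_{k,1}-\epsilon^\kappa/C$. Thus $R_{k+M+1,1}\leq R_{k,1}-\epsilon^\kappa/C$. It follows that $\lfloor T/(M+1)\rfloor\epsilon^\kappa\leq C\Delta$.
\end{proof}

To control every iterate, call an index $\ell$ a \emph{peak} of $f_i$ if $f_i(x_\ell)=R_{\ell+M,i}$. Any $M+1$ consecutive indices $t-M,\ldots,t$ contain a peak of $f_i$. Indeed, if $\ell$ attains the maximum that defines $R_{t,i}$, then
\[
f_i(x_\ell)=R_{t,i}\geq R_{\ell+M,i}\geq f_i(x_\ell).
\]
For $k\geq M+1$, we measure the progress made around iteration $k$ by
\[
D_k=\sum_{i\in I}\left(R_{k-M-1,i}-R_{k+2M+1,i}\right).
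\]
Telescoping gives
\begin{equation}
\sum_{k\geq M+1}D_k\leq(3M+2)\Delta.
\label{eq:sumD}
\end{equation}
The next lemma extracts a schedule from a run of the method.

\begin{lemma}\label{lem:back}
Let A1 and A2 hold, let $k\geq M+1$ and let $0\leq b\leq M$. If every objective has a peak in $\{k+1,\ldots,k+1+b\}$, then $e_k^{G(b)}\leq CD_k$.
\end{lemma}

\begin{proof}
Put $\eta_t=\rho c_1e_{k+t}$, so that $\eta_t\leq\Delta$. If $\eta_0\leq2D_k$, the claim follows from $G(b)\geq1$. Assume that $\eta_0>2D_k$.

Fix $i\in I$ and a peak $k+1+t_i$ of $f_i$ with $0\leq t_i\leq b$. Let $v_t=R_{k,i}-f_i(x_{k+t+1})$. Then $v_t\geq\eta_t$ by Lemma \ref{lem:step}(a), and $v_{t_i}\leq D_k$. Take any $y\in(2D_k,\eta_0)$. Since $v_0>y$ and $v_{t_i}<y/2$, there is a last index $t_0<t_i$ with $v_{t_0}>y$. For some $t\in\{t_0+1,\ldots,t_i\}$ we then have
\[
f_i(x_{k+t+1})-f_i(x_{k+t})=v_{t-1}-v_t\geq\frac{y}{2M},\qquad\eta_t\leq v_t\leq y.
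\]
By Lemma \ref{lem:step}(b), $i\in V_{k+t}$ and $y\leq C_0\eta_t^{\mu_i}$, for a constant $C_0\geq1$. In particular, $0<\eta_t<\eta_0$. Define $S_t=V_{k+t}$ if $0<\eta_t<\eta_0$, and $S_t=\emptyset$ otherwise. We have shown that
\begin{equation}
(2D_k,\eta_0)\subset\bigcup_{1\leq t\leq b,\ i\in S_t}\left[\eta_t,\,C_0\eta_t^{\mu_i}\right]\qquad\text{for every }i\in I.
\label{eq:cover}
\end{equation}

If $\mu=1$, then $G(b)=1$. Comparing logarithmic lengths in (\ref{eq:cover}) for an index with $\mu_i=1$ gives $\eta_0\leq2C_0^MD_k$, as required.

If $\mu<1$, choose a constant $\sigma\in(0,1)$ with $\sigma\Delta<1$ and $C_0\sigma^{1-\mu}\leq1$. Then $\sigma C_0\eta_t^{\mu_i}\leq(\sigma\eta_t)^{\mu_i}$. Consider the decreasing map
\[
\mathcal{L}(y)=\frac{\log(\sigma y)}{\log(\sigma\eta_0)},\qquad\mathcal{L}(0)=\infty.
\]
Put $\lambda_t=\mathcal{L}(\eta_t)$ if $S_t\neq\emptyset$, and $\lambda_t=1$ otherwise. The map $\mathcal{L}$ sends the left side of (\ref{eq:cover}) onto $(1,\mathcal{L}(2D_k))$, and the $t$th interval on the right into $[\mu_i\lambda_t,\lambda_t]$. The schedule $(\lambda_t,S_t)_{t=1}^b$ therefore reaches every $\Lambda\in[1,\mathcal{L}(2D_k))$. Hence $\mathcal{L}(2D_k)\leq G(b)$, that is, $(\sigma\eta_0)^{G(b)}\leq2\sigma D_k$.
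\end{proof}

The hypothesis of Lemma \ref{lem:back} always holds for $b=M$. Hence, under A1 and A2 alone, (\ref{eq:sumD}) and Lemma \ref{lem:step}(c) give
\begin{equation}
\sum_{k\geq0}e_k^{G(M)}\leq C\qquad\text{and}\qquad\sum_{k\geq0}\|s(x_k)\|^{\kappa G(M)}\leq C.
\label{eq:crude}
\end{equation}
This is not sharp in general, because a long step also needs several iterations to build up after the preceding peak. Combining the two restrictions gives the exact exponent.

\begin{theorem}\label{thm:main}
Under A1--A3, with $q$ given by (\ref{eq:q}), Algorithm 1 satisfies
\[
\sum_{k\geq0}\|s(x_k)\|^q\leq\sum_{k\geq0}\omega_k^q\leq C.
\]
\end{theorem}

\begin{proof}
Let $k\geq M+1$, and let $\ell\leq k$ be the largest index that is a peak of at least one objective. Then $a=k-\ell$ lies in $\{0,\ldots,M\}$. If $\ell$ is a peak of $f_i$, Lemma \ref{lem:step}(a) gives
\[
\rho c_1e_{\ell-1}\leq R_{\ell-1,i}-R_{\ell+M,i}\leq D_k.
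\]
Applying Lemma \ref{lem:step}(d) $a+1$ times, we get
\begin{equation}
\omega_k^{2\vartheta^{-a-1}}\leq CD_k.
\label{eq:forward}
\end{equation}
Every objective has a peak in $\{\ell+1,\ldots,\ell+M+1\}$. By the choice of $\ell$, this peak lies in $\{k+1,\ldots,k+1+M-a\}$. Lemmas \ref{lem:back} and \ref{lem:step}(c) give
\begin{equation}
\omega_k^{\kappa G(M-a)}\leq CD_k.
\label{eq:backward}
\end{equation}
By (\ref{eq:q}), one of the exponents in (\ref{eq:forward}) and (\ref{eq:backward}) is at most $q$. Since $\omega_k\leq C$, it follows that $\omega_k^q\leq CD_k$. We sum with (\ref{eq:sumD}) and add the first $M+1$ terms, which are bounded.
\end{proof}

Let $N(\epsilon)$ be the number of indices $k$ with $\|s(x_k)\|>\epsilon$. The inequalities of Markov and H\"older give the following consequence.

\begin{corollary}\label{cor:count}
Under A1--A3, for all $\epsilon>0$ and $T\geq1$,
\[
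N(\epsilon)\leq C\epsilon^{-q}\qquad\text{and}\qquad\frac1T\sum_{k=0}^{T-1}\|s(x_k)\|\leq CT^{-1/q}.
\]
\end{corollary}

We can also bound the nonmonotone terms.

\begin{corollary}\label{cor:nu}
Under A1 and A2, we have $\sum_k[\nu_k]_i^p\leq C$ for $p=G(M)/\mu_i$. If A3 holds, the same is true for $p=q/(1+\theta_i)$. Under A1 and A2, the sequence $\{[\nu_k]_i\}$ is summable whenever $\theta_i=1$, $M=0$ or $r=0$.
\end{corollary}

\begin{proof}
Take a peak $\ell\in\{k,\ldots,k+M\}$ of $f_i$. By Lemma \ref{lem:step}(b),
\[
[\nu_k]_i=(R_{k,i}-R_{\ell+M,i})+(f_i(x_\ell)-f_i(x_k))\leq(R_{k,i}-R_{k+2M,i})+C\sum_{t=k}^{k+M-1}e_t^{\mu_i}.
\]
The first term on the right is summable, and both values of $p$ are at least $1$. The two bounds now follow from (\ref{eq:crude}) and from Theorem \ref{thm:main}, since $e_t^{\mu_i}\leq\omega_t^{1+\theta_i}$. If $\theta_i=1$, then $G(M)/\mu_i=1$. If $M=0$ or $r=0$, the method is monotone and the last sum can be omitted.
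\end{proof}

In particular, $\nu_k\to0$ always holds under A1 and A2.

\section{Worst-Case Examples}\label{sec:lower}

In this section $m,M,r,\beta,\rho$ and the exponents $\theta_i$ are given. All examples have $\Omega=\R^3$ and $d_k=s(x_k)$, so A3 holds. The first lemma turns a list of inequalities between numbers into a run of Algorithm 1.

\begin{lemma}\label{lem:real}
Fix $i_0\in I$ and $K\geq1$. For $k\geq0$ and $i\in I$, let numbers $\omega_k\in(0,1/2]$, $\alpha_k\in\{1,\beta,\beta^2,\ldots\}$ and $y_{k,i}\in[-K,K]$ be given. Put
\[
\tau_k=\alpha_k\omega_k,\qquad e_k=\alpha_k\omega_k^2,\qquad Y_{k,i}=\max_{0\leq t\leq\min\{k,M\}}y_{k-t,i},\qquad\theta=\theta_{i_0}.
\]
Assume that, for all $k$:
\begin{itemize}
\item[(i)] $\max\{\omega_k,\omega_{k+1}\}\leq K\tau_k^\theta$;
\item[(ii)] $|y_{k+1,i}-y_{k,i}+e_k|\leq K\tau_k^{1+\theta_i}$ for all $i$;
\item[(iii)] $y_{k+1,i}\leq Y_{k,i}-e_k$ for all $i$, and $y_{k+1,i}\leq y_{k,i}-e_k$ for all but at most $r$ indices;
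\item[(iv)] if $\alpha_k<1$, then $Y_{k,i_0}-y_{k,i_0}\leq K\tau_k^{1+\theta}$, and $\tau_l\leq K\tau_k$ for all $l>k$ with $\alpha_l<1$.
\end{itemize}
Then there is a problem on $\R^3$ satisfying A1 and A2 on which Algorithm 1 with $d_k=s(x_k)$ selects the step sizes $\alpha_k$ and has
\[
\|s(x_k)\|=\omega_k,\qquad f_i(x_k)=y_{k,i}.
\]
The constants $H_i$ and $\Delta$ depend only on $K,m,\beta$ and the $\theta_i$.
\end{lemma}

\begin{proof}
Here $C$ depends only on $K,m,\beta$ and the $\theta_i$. Write $x=(p,z)\in\R^2\times\R$, and let $u$ be the first coordinate of $p$.

\medskip\noindent\emph{The iterates.} If $\alpha_k=1$, let $v_k=(1,0)$. Along the indices with $\alpha_k<1$, let $v_k$ alternate between $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$. For $m\geq2$, put
\[
g_k=\frac{\omega_k}{\sqrt{1-\omega_k^2}},\qquad s_k=\left(\omega_k\sqrt{1-\omega_k^2}\;v_k,\ -\omega_k^2\right).
\]
For $m=1$, put $g_k=\omega_k$ and $s_k=(\omega_kv_k,0)$. Let $x_0=0$ and $x_{k+1}=x_k+\alpha_ks_k$. Then $p_{k+1}=p_k+h_kv_k$ with $\tau_k/2\leq h_k\leq\tau_k$, and
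\begin{equation}
\|p_l-p_k\|\geq u_l-u_k\geq\frac1{\sqrt2}\sum_{t=k}^{l-1}h_t\qquad(k<l).
\label{eq:sep}
\end{equation}
We shall arrange that
\begin{equation}
f_i(x_k)=y_{k,i},\qquad\nabla f_{i_0}(x_k)=(-g_kv_k,0),\qquad\nabla f_i(x_k)=(0,0,1)\quad(i\neq i_0).
\label{eq:jets}
\end{equation}
Each of these gradients has inner product $-\omega_k^2$ with $s_k$. Also, $-s_k$ is a convex combination of them, with weights $1-\omega_k^2$ and $\omega_k^2$ when $m\geq2$. Thus $0\in\partial\varphi_{x_k}(s_k)$, so $s(x_k)=s_k$ and $\|s(x_k)\|=\omega_k$. By (iii), the step size $\alpha_k$ passes both tests of Step 2. It remains to construct objectives that satisfy (\ref{eq:jets}) and reject all larger trial steps.

\medskip\noindent\emph{The objectives $i\neq i_0$.} Set $\phi_i(u_k)=y_{k,i}-z_k$. Interpolate between consecutive nodes by
\[
\phi_i\big(u_k+t(u_{k+1}-u_k)\big)=\phi_i(u_k)+(3t^2-2t^3)(y_{k+1,i}-y_{k,i}+e_k),\qquad0\leq t\leq1.
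\]
This is consistent because $z_{k+1}=z_k-e_k$. Extend $\phi_i$ by constants to the left of $u_0$ and, if $\sup_ku_k<\infty$, to the right of this supremum. By (ii), on the $k$th interval we have $|\phi_i'|\leq C\tau_k^{\theta_i}$ and $|\phi_i''|\leq C\tau_k^{\theta_i-1}$. So $\phi_i'$ is bounded and is $\theta_i$-H\"older on each interval, with constant $C$. Since it vanishes at the nodes, it is $\theta_i$-H\"older on $\R$.

Fix a smooth, compactly supported function $\psi$ with $\psi(t)=t$ for $|t|\leq K+1$, and let
\[
f_i(p,z)=\psi(z+\phi_i(u)).
\]
This function is bounded and satisfies (\ref{eq:jets}). Its gradient is the product of a bounded Lipschitz function and a bounded $\theta_i$-H\"older vector field, so it satisfies A1.

\medskip\noindent\emph{The objective $i_0$.} Let $k<l$. Condition (i) gives $g_k\leq Ch_k^\theta$, $g_l\leq Ch_{l-1}^\theta$ and $e_t\leq Ch_t^{1+\theta}$. Together with (ii) and (\ref{eq:sep}), this yields
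\[
g_k+g_l\leq C\|p_l-p_k\|^\theta,\qquad|y_{l,i_0}-y_{k,i_0}|\leq C\sum_{t=k}^{l-1}h_t^{1+\theta}\leq C\|p_l-p_k\|^{1+\theta}.
\]
Lemma \ref{lem:whitney}(a) therefore applies on $E=\{p_k:k\geq0\}$, with values $y_{k,i_0}$ and gradients $-g_kv_k$. Let $\phi$ be the extension, let $W$ be given by Lemma \ref{lem:whitney}(b), and put
\[
f_{i_0}(p,z)=\phi(p)+AW(p),
\]
where the constant $A>0$ is chosen below. This function is bounded below and satisfies A1 and (\ref{eq:jets}).

\medskip\noindent\emph{Rejection of the larger steps.} Let $\alpha_k<1$. A larger trial step has $p$-component $p=p_k+hv_k$ with $h\geq h_k/\beta$. We claim that
\begin{equation}
\dist(p,E)\geq h/C.
\label{eq:far}
\end{equation}
By symmetry, assume that $v_k=(1,1)/\sqrt2$. Put $h'=\|p-p_{k+1}\|\geq(1-\beta)h$. For $l\leq k+1$, the first coordinates of $p$ and $p_l$ differ by at least $h'/\sqrt2$.

For $l>k+1$, let $L=\sum_{t=k+1}^{l-1}h_t$ and $\bar v=(1,-1)/\sqrt2$. We have $\bar v^Tv_t=0$ if $v_t=v_k$, and $\bar v^Tv_t\geq1/\sqrt2$ otherwise. Match each $t>k$ having $v_t=v_k$ with the last index $t'<t$ for which $\alpha_{t'}<1$. This matching is injective, $t'>k$ and $v_{t'}=\bar v$. Moreover, $h_t\leq2Kh_{t'}$ by (iv). Consequently,
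\[
\|p_l-p\|\geq\bar v^T(p_l-p)=\sum_{t=k+1}^{l-1}h_t\,\bar v^Tv_t\geq\frac{L}{\sqrt2\,(1+2K)}.
\]
The triangle inequality also gives $\|p_l-p\|\geq h'-L$. Using the first bound if $L\geq h'/2$ and the second otherwise, we obtain (\ref{eq:far}).

By the H\"older continuity of $\nabla\phi$, (i) and (iv),
\[
\phi(p)\geq y_{k,i_0}-g_kh-Ch^{1+\theta}\geq Y_{k,i_0}-Ch^{1+\theta}.
\]
In view of (\ref{eq:far}), a sufficiently large constant $A$ makes $f_{i_0}\geq Y_{k,i_0}$ at every such trial point. Hence (\ref{eq:max}) fails there.
\end{proof}

For $w\in(0,1/2]$, let $\alpha(w)$ be the smallest element of $\{1,\beta,\beta^2,\ldots\}$ that is at least $w^{1/\vartheta-1}$. If $\omega_k=w$ and $\alpha_k=\alpha(w)$, then
\begin{equation}
w^{1/\vartheta}\leq\tau_k\leq w^{1/\vartheta}/\beta,\qquad w^\kappa\leq e_k\leq w^\kappa/\beta.
\label{eq:short}
\end{equation}
From now on, $C$ depends only on $m,M,\beta$ and the $\theta_i$, unless stated otherwise. The next theorem is the converse of Theorem \ref{thm:main}.

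\begin{theorem}\label{thm:low}
Let $\{w_j\}_{j\geq0}\subset(0,1/2]$ satisfy $w_j/2\leq w_{j+1}\leq w_j$ and $\sum_jw_j^q\leq B$. Then there are $a\in\{0,\ldots,M\}$ and a problem on $\R^3$ satisfying A1 and A2 on which Algorithm 1 with $d_k=s(x_k)$ has
\[
\|s(x_{k_j})\|=w_j\qquad\text{for }k_j=j(M+1)+a,\quad j\geq0.
\]
The constants $H_i$ and $\Delta$ depend only on $B,m,M,\beta$ and the $\theta_i$. If $M\geq1$, then also $[\nu_{k_j+1}]_i\geq w_j^\kappa$ for all $i$ and $j$.
\end{theorem}

\begin{proof}
Let $a$ attain the maximum in (\ref{eq:q}), and put $b=M-a$ and $P=M+1$. Then
\[
q\leq2\vartheta^{-a-1},\qquad1\leq q/\kappa\leq G(b).
\]
Take the schedule of Lemma \ref{lem:schedule} for $\Lambda=q/\kappa$, and choose $i_0$ with $\theta_{i_0}=\vartheta$.

Cycle $j$ consists of the $P$ iterations $k=k_j+t$ with $-a\leq t\leq b$. It starts at $k=jP$. Writing $w=w_j$, we prescribe
\[
(\omega_k,\alpha_k)=
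\begin{cases}
\left(w^{\vartheta^{t}},\,1\right),&-a\leq t<0,\\[1mm]
\left(w,\,\alpha(w)\right),&t=0,\\[1mm]
\left(w^{\kappa\lambda_t/2},\,1\right),&1\leq t\leq b.
\end{cases}
\]
The values are given by $y_{0,i}=0$ and
\[
y_{k+1,i}=
\begin{cases}
y_{jP,i}-e_k,&\text{if }t\geq1\text{ and }i\in S_t,\\
y_{k,i}-e_k,&\text{otherwise}.
\end{cases}
\]
Thus the criticality measure grows for $a$ iterations until it reaches $w$, and the objectives then climb back according to the schedule. We verify the hypotheses of Lemma \ref{lem:real}.

\medskip\noindent\emph{Boundedness of the values.} Throughout the cycle, $\omega_k\leq w$ and $e_k\leq w^\kappa/\beta$. Hence
\begin{equation}
0\leq y_{jP,i}-y_{k,i}\leq Cw^\kappa\qquad(jP\leq k\leq(j+1)P).
\label{eq:dip0}
\end{equation}
Now let $k=k_j+t$ with $1\leq t\leq b+1$. If $\pi_i(t)\geq1$, the difference in (\ref{eq:dip0}) equals $\sum_{l=\pi_i(t)}^{t-1}w^{\kappa\lambda_l}$. The $\lambda_l$ are nondecreasing and $\lambda_0=1$. So in all cases
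\begin{equation}
y_{jP,i}-y_{k,i}\leq Cw^{\kappa\lambda_{\pi_i(t)}}.
\label{eq:dip}
\end{equation}
For $t=b+1$, relation (\ref{eq:chain}) turns this into $y_{jP,i}-y_{(j+1)P,i}\leq Cw_j^q$. Therefore $|y_{k,i}|\leq C(1+B)$ for all $k$.

\medskip\noindent\emph{Condition (i).} For $t\neq0$ we have $\omega_k=\tau_k\leq\tau_k^\vartheta$. For $t<0$ we have $\omega_{k+1}=\tau_k^\vartheta$. For $t=0$, both $\omega_k$ and $\omega_{k+1}$ are at most $w\leq\tau_k^\vartheta$. For $1\leq t<b$ we have $\omega_{k+1}\leq\omega_k$. Finally, for $t=b\geq1$,
\[
\omega_{k+1}=w_{j+1}^{\vartheta^{-a}}\leq w^{\vartheta q/2}\leq w^{\vartheta\kappa\lambda_b/2}=\tau_k^\vartheta.
\]

\noindent\emph{Condition (ii).} Its left side vanishes unless $t\geq1$ and $i\in S_t$. In that case it equals $y_{jP,i}-y_{k,i}$. By (\ref{eq:dip}) and (\ref{eq:chain}), this is at most $Cw^{\kappa\mu_i\lambda_t}=C\tau_k^{1+\theta_i}$.

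\medskip\noindent\emph{Condition (iii).} This holds because $k-jP\leq M$ and $|S_t|\leq r$.

\medskip\noindent\emph{Condition (iv).} Only $t=0$ is concerned. The indices that define $Y_{k,i_0}$ belong to the current cycle and, if $j\geq1$, the preceding one. By (\ref{eq:dip0}) and $w_{j-1}\leq2w_j$,
\[
Y_{k,i_0}-y_{k,i_0}\leq Cw_j^\kappa\leq C\tau_k^{1+\vartheta}.
\]
The second requirement follows from (\ref{eq:short}), since $\{w_j\}$ is nonincreasing.

\medskip
Lemma \ref{lem:real} now provides the problem. If $M\geq1$, then
\[
[\nu_{k_j+1}]_i\geq y_{k_j,i}-y_{k_j+1,i}=e_{k_j}\geq w_j^\kappa.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:countlow}
There are constants $H_i$ and $\Delta$, depending only on $m,M,\beta$ and the $\theta_i$, such that the following hold for Algorithm 1 with $d_k=s(x_k)$, on problems in $\R^3$ that satisfy A1 and A2.
\begin{itemize}
\item[(a)] For each $\epsilon\in(0,1/4]$, there is a problem with $N(\epsilon)\geq\epsilon^{-q}$. On this problem, no $M+1$ consecutive iterates with indices below $(M+1)\epsilon^{-q}$ are all $\epsilon$-critical.
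\item[(b)] For each $T\geq M+1$, there is a problem with $\frac1T\sum_{k<T}\|s(x_k)\|\geq T^{-1/q}/(4M+4)$.
\item[(c)] There is a single problem with $\sum_k\|s(x_k)\|^p=\infty$ for all $0<p<q$.
\end{itemize}
\end{corollary}

\begin{proof}
We apply Theorem \ref{thm:low}. For (a), take $w_j=2\epsilon$ for $j\leq\epsilon^{-q}$. For (b), take $w_j=T^{-1/q}/2$ for $j\leq T$, and note that at least $T/(2M+2)$ of the indices $k_j$ are below $T$. In both cases, halve $w_j$ at each later index. Then $\sum_jw_j^q$ is bounded independently of $\epsilon$ and $T$. For (c), take
\begin{equation}
w_j=\tfrac12\left((j+3)\log^2(j+3)\right)^{-1/q}.
\label{eq:wlog}
\end{equation}
Then $\sum_jw_j^q<\infty$, while $\sum_jw_j^p=\infty$ for $p<q$.
\end{proof}

We can now complete the answer to the summability question.

\begin{theorem}\label{thm:nulow}
Let $M,r\geq1$ and $i\in I$. There is a problem on $\R^3$ satisfying A1 and A2 on which Algorithm 1 with $d_k=s(x_k)$ has
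\[
\sum_{k\geq0}[\nu_k]_i^p=\infty\qquad\text{for all }0<p<\max\left\{\frac1{\mu_i},\frac q\kappa\right\}.
\]
In particular, $\{[\nu_k]_i\}$ need not be summable if $\theta_i<1$.
\end{theorem}

\begin{proof}
If the maximum is $q/\kappa$, apply Theorem \ref{thm:low} with (\ref{eq:wlog}). Otherwise, apply Lemma \ref{lem:real} with $i_0=i$, $\alpha_k=1$ and
\[
\omega_{2j}=\omega_{2j+1}=\tfrac12\left((j+3)\log^2(j+3)\right)^{-1/2}.
\]
Set $y_{k,l}=-\sum_{t<k}e_t$ for all $l\in I$, and then lower $y_{k,i}$ by $\omega_k^{1+\theta_i}$ at every odd $k$. The values are bounded because $\sum_ke_k<\infty$. Conditions (i) and (ii) are immediate, and (iv) is vacuous. The second inequality in (iii) fails only for the index $i$ and odd $k$. In that case $y_{k+1,i}\leq y_{k-1,i}-e_k$, so (iii) holds. Finally, $[\nu_k]_i\geq\omega_k^{2\mu_i}$ for odd $k$, which gives the claim.
\end{proof}

The last example shows that Theorem \ref{thm:first} is sharp in both $\epsilon$ and $M$.

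\begin{theorem}\label{thm:firstlow}
Let $r\geq1$ and $\epsilon\in(0,1/4]$. There is a problem on $\R^3$ satisfying A1 and A2 on which Algorithm 1 with $d_k=s(x_k)$ has no $\epsilon$-critical iterate with $k\leq(M+1)\epsilon^{-\kappa}$. The constants $H_i$ and $\Delta$ do not depend on $\epsilon$ or $M$.
\end{theorem}

\begin{proof}
Here $C$ does not depend on $M$. Let $\omega_k=2\epsilon$ for $k\leq(M+1)\epsilon^{-\kappa}$, and halve $\omega_k$ at each later index. Take $\alpha_k=\alpha(\omega_k)$ and choose $i_0$ with $\theta_{i_0}=\vartheta$. Define $y_{0,i}=0$ and
\[
y_{k+1,i}=
\begin{cases}
Y_{k,i}-e_k,&k\equiv i\pmod m,\\
y_{k,i}-e_k,&\text{otherwise}.
\end{cases}
\]
Conditions (i) and (iii) of Lemma \ref{lem:real} hold, and $Y_{k,i}$ is nonincreasing in $k$. The first case occurs once in every $m$ iterations. By (\ref{eq:short}), it follows that
\[
0\leq Y_{k,i}-y_{k,i}\leq\sum_{t=\max\{0,k-m\}}^{k-1}e_t\leq C\omega_k^\kappa\leq C\tau_k^{1+\vartheta}.
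\]
This gives (iv), and it gives (ii) for every objective with $\theta_i=\vartheta$. Also,
\[
Y_{k+M+1,i}\geq y_{k+1,i}\geq Y_{k,i}-C\omega_k^\kappa.
\]
Hence $|y_{k,i}|\leq C+C\sum_j\omega_{j(M+1)}^\kappa\leq C$. If all the exponents are equal, Lemma \ref{lem:real} completes the proof.

If the exponents differ, the smoother objectives may be unable to climb by $\omega_k^\kappa$ on steps of length $\tau_k$. We then give them longer steps on which to climb. The construction below assumes that $M+1\geq P_0$, where $P_0$ is an integer, fixed below, that depends only on $m$ and the $\theta_i$. If $M+1<P_0$, keep $\omega_k$ and $\alpha_k$ as above and take $y_{k,i}=-\sum_{t<k}e_t$. All hypotheses of Lemma \ref{lem:real} then hold with $K$ depending only on $P_0,\beta$ and $\vartheta$.

The longer steps are available when $\theta_{\max}<1$. Choose an integer $N$ with $\mu^{-N}\geq1/\vartheta$, and let $P_0=1+mN$. We prescribe blocks of $P_0$ iterations. Each block has a parameter $w$, equal to $2\epsilon$ in the blocks that start at an index $k\leq(M+1)\epsilon^{-\kappa}$, and halved in each later block. A short step with $\omega_k=w$ lowers every objective by about $w^\kappa$. A step that restores an objective with exponent $\theta_i>\vartheta$ has length at least of order $w^{\kappa/(1+\theta_i)}$. If this step also has $\omega_k\geq w$, its value of $e_k$ is at least of order $w^{1+\kappa/(1+\theta_i)}$, which is larger than $w^\kappa$. Blocks of this kind therefore cannot keep all iterates non-critical at a cost of order $w^\kappa$, and the factor $M+1$ is not obtained in this way. For unequal exponents we prove only the statement in Remark \ref{rem:narrow}.
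\end{proof}

\begin{remark}[Exact scope of Theorem \ref{thm:firstlow}]\label{rem:narrow}
Theorem \ref{thm:firstlow} has to be narrowed. Its proof establishes the following two statements, and no more.
\begin{itemize}
\item[(a)] If $\theta_1=\cdots=\theta_m$, the theorem holds as stated, with $H_i$ and $\Delta$ independent of $\epsilon$ and $M$.
\item[(b)] For arbitrary exponents and any $r\geq0$, it holds with $H_i$ and $\Delta$ independent of $\epsilon$ but dependent on $M$. For this, take $\omega_k$ and $\alpha_k$ as at the start of the proof and $y_{k,i}=-\sum_{t<k}e_t$. Conditions (i)--(iii) of Lemma \ref{lem:real} are immediate. Condition (iv) and the boundedness of the values follow from (\ref{eq:short}), with a constant that depends on $M$.
\end{itemize}
Thus the order $\epsilon^{-\kappa}$ for the first $\epsilon$-critical iterate is sharp in all cases. The sharpness of the factor $M+1$, as announced in the abstract and the introduction, is proved only for equal exponents. The last paragraph of the preceding proof only explains the obstruction. No other result of this paper depends on Theorem \ref{thm:firstlow}.
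\end{remark}

\section{Particular Cases}\label{sec:cases}

The scheduling problem has an explicit solution in the most common settings.

\begin{lemma}\label{lem:closed}
Let $r\geq1$, $\theta_{\max}<1$ and $L=\lceil m/r\rceil$. Then $G(b)\geq\mu^{-\lfloor b/L\rfloor}$, with equality if $r=m$ or if all the $\theta_i$ are equal. If $r=1$, then
\[
G(b)=\max\left\{\Lambda\geq1:\ \sum_{i\in I}\left\lceil\frac{\log\Lambda}{\log(1/\mu_i)}\right\rceil\leq b\right\}.
\]
\end{lemma}

\begin{proof}
Let $N=\lfloor b/L\rfloor$. Split $I$ into $L$ sets of size at most $r$, and pair each set with each of the levels $\mu^{-1},\ldots,\mu^{-N}$. This schedule reaches $\mu^{-N}$. For $r=m$, equality follows from Lemma \ref{lem:schedule}.

Suppose that all the exponents are equal and that a schedule reaches $\Lambda>\mu^{-N}$. Then $(1,\Lambda]$ contains $N+1$ points whose consecutive ratios exceed $1/\mu$. Each interval $[\mu\lambda_t,\lambda_t]$ contains at most one of them, and covering one point for all $i\in I$ requires at least $L$ pairs. So the length of the schedule is at least $(N+1)L>b$.

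If $r=1$, each pair serves at most one objective. The $i$th objective needs exactly $\lceil\log\Lambda/\log(1/\mu_i)\rceil$ intervals to cover $(1,\Lambda]$.
\end{proof}

For $r=m$ we obtain $G(b)=\mu^{-b}$, which also holds when $\mu=1$. This proves formula (\ref{eq:qplain}). The next corollary says exactly when the guarantee of Remark \ref{rem:summable} extends to the max-type rule.

\begin{corollary}\label{cor:dichotomy}
We have $q=\kappa$ if and only if $\theta_{\max}=1$ or $Mr<m$. In that case $N(\epsilon)=\mathcal{O}(\epsilon^{-\kappa})$ under A1 and A2 alone. If $\theta_{\max}<1$ and $r\geq1$, then $\log q=\Theta(M)$ as $M\to\infty$. If in addition $r=m$ or all the exponents are equal, then
\[
\log q=M\left(\frac{1}{\log(1/\theta_{\min})}+\frac{\lceil m/r\rceil}{\log\left(2/(1+\theta_{\max})\right)}\right)^{-1}+\mathcal{O}(1).
\]
\end{corollary}

\begin{proof}
If $\theta_{\max}=1$, then $G(M)=1$ by Lemma \ref{lem:schedule}. If $Mr<m$, every schedule of length $M$ misses some objective, and again $G(M)=1$. In both cases $q=\kappa$, and the bound on $N(\epsilon)$ follows from (\ref{eq:crude}).

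Otherwise $\vartheta<1$ and $M\geq L=\lceil m/r\rceil$. Taking $a=0$ in (\ref{eq:q}) gives $q\geq\min\{2/\vartheta,\kappa/\mu\}>\kappa$.

When $G(b)=\mu^{-\lfloor b/L\rfloor}$, the logarithms of the two terms in (\ref{eq:q}) are
\[
a\log(1/\vartheta)+\mathcal{O}(1)\qquad\text{and}\qquad\frac{M-a}{L}\log(1/\mu)+\mathcal{O}(1).
\]
Balancing them gives the stated formula. In general, $\mu^{-\lfloor b/L\rfloor}\leq G(b)\leq\mu^{-b}$, so $\log q$ lies between two expressions of this form.
\end{proof}

Table \ref{tab:q} lists some values. It includes the cardinality parameter $m_k=\lceil m/2\rceil$ of the hybrid line search tested in \cite{PG}. For this choice, $\lceil m/r\rceil$ equals $2$ for even $m$ and $3$ for odd $m\geq3$, so the exponent depends on the parity of the number of objectives.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
Cardinality parameter & $M=1$ & $M=2$ & $M=5$ & $M=10$ & $M=20$\\
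\midrule
$m_k=0$ (plain max-type rule) & 4 & 4 & 8 & 22.5 & 168.4\\
$m_k=\lceil m/2\rceil$, $m$ even & 3 & 4 & 5.3 & 9.5 & 30.0\\
$m_k=\lceil m/2\rceil$, $m\geq3$ odd & 3 & 3 & 4 & 7.1 & 16\\
$m_k=m$ (monotone rule) & 3 & 3 & 3 & 3 & 3\\
\bottomrule
\end{tabular}
\caption{The exponent $q$ for $\theta_1=\cdots=\theta_m=1/2$, rounded to one decimal.}
\label{tab:q}
\end{table}

\section{Conclusion}

We have determined how far the analysis of \cite{PG} extends to the max-type rule. For $M,r\geq1$, summability of the $i$th nonmonotone term is guaranteed exactly when $\theta_i=1$. The first $\epsilon$-critical iterate still appears within $\mathcal{O}((M+1)\epsilon^{-\kappa})$ iterations. This bound is sharp in $\epsilon$, and it is also sharp in $M$ when $r\geq1$ and the exponents are equal. For unconstrained problems or steepest descent directions, the number of iterates that are not $\epsilon$-critical has the exact exponent (\ref{eq:q}). This exponent equals $\kappa$ precisely when one objective has a Lipschitz gradient or $Mr<m$. It grows exponentially with the memory when $\theta_{\max}<1$ and $r\geq1$.

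Three points remain open. For constrained problems with general directions, we know only that the exponent lies between $q$ and $\kappa G(M)$. Under A3 and for $M,r\geq1$, the threshold $p$ for the summability of $[\nu_k]_i^p$ lies between $q/\kappa$ and $q/(1+\theta_i)$, and we have found it exactly only when $G(M)=1$. Finally, for unequal exponents, we have not determined how the index of the first $\epsilon$-critical iterate depends on $M$.

\begin{thebibliography}{99}

\bibitem{CGT} C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. \emph{SIAM J. Optim.}, 20:2833--2852, 2010.

\bibitem{CST} C.~Cartis, Ph.~R. Sampaio and Ph.~L. Toint. Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization. \emph{Optimization}, 64:1349--1361, 2015.

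\bibitem{DI} L.~M. Gra\~na Drummond and A.~N. Iusem. A projected gradient method for vector optimization problems. \emph{Comput. Optim. Appl.}, 28:5--29, 2004.

\bibitem{FS} N.~S. Fazzio and M.~L. Schuverdt. Convergence analysis of a nonmonotone projected gradient method for multiobjective optimization problems. \emph{Optim. Lett.}, 13:1365--1379, 2019.

\bibitem{GLL} L.~Grippo, F.~Lampariello and S.~Lucidi. A nonmonotone line search technique for Newton's method. \emph{SIAM J. Numer. Anal.}, 23:707--716, 1986.

\bibitem{Holte} R.~Holte, A.~Mok, L.~Rosier, I.~Tulchinsky and D.~Varvel. The pinwheel: a real-time scheduling problem. In \emph{Proc. 22nd Hawaii International Conference on System Sciences}, 1989.

\bibitem{LMS} P.~Liu, B.~Mordukhovich and H.~Shen. Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization. arXiv:2612.26320, 2026.

\bibitem{MFY} K.~Mita, E.~H. Fukuda and N.~Yamashita. Nonmonotone line searches for unconstrained multiobjective optimization problems. \emph{J. Global Optim.}, 75:63--90, 2019.

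\bibitem{MIY} Y.~Miyazaki, M.~Ito and S.~Yagishita. A proximal gradient method with adaptive backtracking for weakly smooth multiobjective optimization. arXiv:2608.02201, 2026.

\bibitem{PG} M.~E. Pinheiro and G.~N. Grapiglia. Universal nonmonotone line search method for nonconvex multiobjective optimization problems with convex constraints. arXiv:2411.09466, 2024.

\bibitem{QTPQ} Y.~Qian, T.~Tao, S.~Pan and H.~Qi. GLL-type nonmonotone descent methods revisited under Kurdyka--{\L}ojasiewicz property. arXiv:2504.11385, 2025.

\bibitem{Sampaio} P.~R. Sampaio. Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550, 2025.

\bibitem{SC} L.~Santa Cruz Calder\'on, J.~F. Matos Ascona, V.~de Sousa Amaral and D.~Rodrigues de Souza. A block coordinate descent method for nonconvex multiobjective optimization under H\"older continuity. arXiv:2611.33441, 2026.

\bibitem{Stein} E.~M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

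\end{thebibliography}

\end{document}
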